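\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\Rand}{\mathrm{Rand}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Sep}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbf{G}}

\begin{document}

\title{Deterministic Implementation over Time:\\ When Paths of Posterior Means Require Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent If a one-dimensional state has an atomless prior with finite mean, any single feasible distribution of posterior means can be generated without randomization. We study paths of such distributions. Every feasible path ending at a distribution $G$ has a deterministic implementation if and only if the prior gives probability zero to the separating cutoffs of $G$, the points where its integrated cdf meets that of the prior. In general, the prior mass of these cutoffs is the largest probability with which a path ending at $G$ can force the designer to randomize. Outside the cutoffs, an information structure with any number of receivers and dates can be made deterministic without changing the law of its messages or the posterior means they induce. On the cutoffs, smoothness does not help. Every atomless prior with finite variance has a path to full revelation, with smooth interim densities, such that in every implementation each interim posterior mean has a density conditional on the state. Thus Kellerer's theorem, unlike Strassen's, has no backward Monge version for general atomless marginals.
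\end{abstract}

\section{Introduction}
A designer who releases information about a real state $X\sim F$ over time often faces a problem of the form
\begin{equation}\label{Eq: Problem}
\max_{\G=(G_t)_{t\in[0,1]}}\mathcal V(\G)\qquad\text{subject to}\qquad \G\in\mathcal A,\qquad G_s\preceq G_t\preceq F\ \text{ for } s\le t.
\end{equation}
Here $G_t$ is the distribution of the posterior mean at date $t$, $\preceq$ is the convex order, and $\mathcal A$ collects further constraints. One example is persuasion of a stream of myopic receivers who act on the current posterior mean. By \citet{Strassen1965} and \citet{Kellerer1972}, the order constraints describe exactly the paths that random signals can generate.

For a single date, \citet{Sun2026} shows that randomization is superfluous. Building on the backward Monge theorem of \citet{NWZ2024}, that paper implements every mean-preserving contraction of an atomless prior by a partition of the state space. We ask whether a path can likewise be implemented by partitions that become finer over time. There is good reason to expect so. Any finite chain of atomless distributions can be implemented by composing the static maps, and the classical existence theorem passes from finitely many dates to a continuum by compactness.

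We show that this expectation is false for every atomless prior with finite mean, and we determine the exact extent of the failure. Call $z$ a \emph{separating cutoff} of $G$ if the integrated cdfs of $G$ and $F$ agree at $z$, and let $\Sep_G$ be the set of these points. Among all paths that end at $G$, the largest probability with which the designer can be forced to randomize is $F(\Sep_G)$ (Theorem~\ref{Thm: Main}). In particular, all these paths are deterministically implementable if and only if $F(\Sep_G)=0$. In the static problem, the states in $\Sep_G$ are the easy ones, since they are simply revealed. Over time, they are the only source of difficulty.

The upper bound holds well beyond \eqref{Eq: Problem}. Take any information structure, with any number of receivers and dates, and let $G$ be the law of the posterior mean given all its messages. Outside $\Sep_G$, the messages can be made functions of the state without changing their joint law or the posterior means they induce. On $\Sep_G$, nothing can be changed. This gives a necessary and sufficient condition for an information structure to have a deterministic replica (Theorem~\ref{Thm: Replica}).

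The lower bound is the main part of the paper. For any non-degenerate terminal distribution with finite variance, we construct a path with smooth interim densities that nearly determines the receiver's entire belief about the terminal posterior mean (Theorem~\ref{Thm: Smooth}). When the path ends in full revelation, every implementation gives her almost the beliefs she would obtain from a Gaussian signal. Her posterior mean at each interim date then has a density conditional on the state, so no lottery with countably many outcomes is enough. For a normal prior, the path can be taken arbitrarily close in total variation to the marginals of Brownian motion. Its densities contain narrow troughs that sweep across the line and force posterior means to diffuse. Proposition~\ref{Prop: Floor} shows that some such troughs are needed, for paths that have uniformly integrable densities near the last date and force no early revelation.

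\paragraph{Related literature}
The closest papers are \citet{Sun2026}, whose terminology we adopt, and \citet{NWZ2024}. The latter also prove that any sequence of atomless distributions increasing in convex order is realized by a martingale in which each value determines the earlier ones. We show that the marginals can nevertheless prevent the \emph{limit} of the martingale from determining any of its values. \citet{Sinander2026} discusses how the static theorem on a given probability space differs from Strassen's. \citet{Ercan2026} gives a static example in $\R^4$ with atomless marginals in which one random bit is needed, and uses mean-independent factors to construct backward Monge couplings. The lottery in Section~\ref{Sec: Construction} is a factor of this kind. \citet{Zeng2023} derandomizes persuasion mechanisms with finitely many messages and actions. We allow general message spaces, but preserve only posterior means.

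Our lower bound draws on the theory of martingales with given marginals. \citet{Lowther2008} shows that paths admitting only one martingale are dense in a weak topology, and \citet{BHJ2022} study a class of paths with this uniqueness property. Uniqueness alone does not settle our question, since the only martingale may be deterministic. What we add is control of the conditional law at the terminal date, for smooth paths that are close to a benchmark in strong norms. Our travelling trough is a smooth periodic version of the moving gap in the embedding of \citet{AzemaYor1979}. The use of convex test functions that are nearly linear across gaps follows \citet{Lowther2008}. Freezing part of the mass, as in the proof of Proposition~\ref{Prop: Floor}, recalls the lazy particles of \citet{BLPS2024}.

Section~\ref{Sec: Equivalence} sets up the model and states the characterization. Section~\ref{Sec: Construction} removes randomization outside the separating cutoffs, and Section~\ref{Sec: Forced} constructs paths that force it on them. Section~\ref{Sec: Applications} gives applications and Section~\ref{Sec: Conclusion} concludes. The longer proofs are in Appendix~\ref{App: Proofs}.

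\section{Feasible-set equivalence over time}\label{Sec: Equivalence}
The state $X$ has an atomless distribution $F$ on $\R$ with finite first moment. We use one letter for a distribution and its probability measure. The integrated cdf of $H$ is $I_H(z):=\int(z-y)_+\,dH(y)$. Two distributions satisfy $G\preceq H$ exactly when they have the same mean and $I_G\le I_H$. Write $\MPC(F):=\{G:G\preceq F\}$, and for $G\in\MPC(F)$ let
\[
\Sep_G:=\{z\in\R: I_G(z)=I_F(z)\}.
\]
This set is closed. The components of its complement are the \emph{non-separating intervals}. The following fact is known \citep{BeiglbockJuillet2016,Sun2026}; we recall the argument because it is used again below.

\begin{lemma}\label{Lemma: Cutoffs}
Suppose that $M\sim G$ and $\E[X|M]=M$. Then $M=X$ almost surely on $\{X\in\Sep_G\}\cup\{M\in\Sep_G\}$.
\end{lemma}
\begin{proof}
Since $I_G(z)=\E[(z-X)\1_{\{M\le z\}}]$,
\begin{equation}\label{Eq: Gap}
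I_F(z)-I_G(z)=\E\big[\,|X-z|\,|\1_{\{X\le z\}}-\1_{\{M\le z\}}|\,\big].
\end{equation}
The same identity holds with strict inequalities in the indicators. Let $D$ be a countable dense subset of $\Sep_G$ that contains all finite endpoints of non-separating intervals. Because $F$ is atomless, almost surely on $\{M\ne X\}$ the closed interval between $M$ and $X$ misses $D$. It then misses $\Sep_G$.
\end{proof}

A \emph{target path} is a weakly continuous family $\G=(G_t)_{t\in[0,1]}$ that increases in convex order and has $G_1\in\MPC(F)$.

\begin{definition}
An \emph{implementation} of $\G$ is a filtration $(\F_t)$, on a probability space carrying $X\sim F$, such that $M_t:=\E[X|\F_t]\sim G_t$ for all $t$. It is \emph{deterministic on} a Borel set $B$ if, for each $t$, there is a Borel map $T_t$ with $M_t=T_t(X)$ almost surely on $\{X\in B\}$. It is \emph{deterministic} if this holds for $B=\R$.
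\end{definition}

In a deterministic implementation the designer can simply announce $T_t(X)$ at date $t$. Random implementations always exist. Indeed, any family of distributions with finite means that increases in convex order is the family of marginals of a martingale \citep{Strassen1965,Kellerer1972}. We refer to this as Kellerer's theorem. To measure how often randomization is unavoidable, let
\[
\Rand(\G):=\inf\{1-F(B):\ \G\text{ has an implementation that is deterministic on }B\}.
\]

\begin{theorem}[Dynamic feasible-set equivalence]\label{Thm: Main}
Let $F$ be atomless with finite first moment, and let $G\in\MPC(F)$. Every target path with $G_1=G$ has an implementation that is deterministic on $\R\setminus\Sep_G$, and
\[
\max_{\G:\ G_1=G}\Rand(\G)=F(\Sep_G).
\]
Hence all target paths ending at $G$ are deterministically implementable if and only if $F(\Sep_G)=0$.
\end{theorem}
\begin{proof}
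The result follows from Theorems~\ref{Thm: Replica} and~\ref{Thm: Smooth}; see Appendix~\ref{App: Main}.
\end{proof}

\textbf{Implication of Theorem~\ref{Thm: Main}.}
Suppose that $\mathcal A$ consists of target paths with $F(\Sep_{G_1})=0$. Then restricting the designer to deterministic signals leaves the value of \eqref{Eq: Problem} unchanged, whatever the objective. At the other extreme, $\Sep_F=\R$. So every atomless prior with finite mean has a path to full revelation that requires randomization in almost every state.

\section{How to remove randomization outside the separating cutoffs?}\label{Sec: Construction}
An \emph{information structure} is a random element $Z$ of a standard Borel space, jointly distributed with $X$. It lists all messages sent to all receivers at all dates. Write $m(Z):=\E[X|Z]$.

\begin{definition}
A \emph{replica} of $(X,Z)$ is a pair $(X',Z')$ such that $X'\sim F$, $Z'$ has the law of $Z$, and $\E[X'|Z']=m(Z')$. It is \emph{deterministic} if $Z'$ is almost surely a Borel function of $X'$.
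\end{definition}

By iterated expectations, any subset of the messages induces the same posterior mean in a replica as in the original.

\begin{theorem}\label{Thm: Replica}
Let $F$ be atomless with finite first moment, and let $G$ be the law of $m(Z)$. There is a replica in which $Z'$ is a Borel function of $X'$ on $\{X'\notin\Sep_G\}$. The restriction of the law of $(X',Z')$ to $\{X'\in\Sep_G\}$ is the same for all replicas. Thus a deterministic replica exists if and only if $Z$ is almost surely a Borel function of $X$ on $\{X\in\Sep_G\}$.
\end{theorem}

The construction has two steps. We first pool the states in each non-separating interval into cells so small that $G$ can still be reached by garbling. We then use the position of the state within its cell as the lottery for that garbling.

\begin{proof}
\emph{Step 1: pooling.} On a non-separating interval, $I_F-I_G$ is continuous and positive. We can therefore divide each such interval into countably many cells $C=[c,d)$ with
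\[
d-c\le\min_{[c,d]}(I_F-I_G).
\]
Cells of prior probability zero are ignored. Let $Y=X$ on $\{X\in\Sep_G\}$ and $Y=\E[X|X\in C]$ on $\{X\in C\}$, and let $H$ be the law of $Y$. A cell lying on one side of $z$ contributes equally to $I_F(z)$ and $I_H(z)$. Hence $I_H=I_F$ on $\Sep_G$, and $I_F-I_H\le d-c$ on $[c,d)$. It follows that $G\preceq H$.

Take a martingale coupling of $G$ and $H$. Glue it to the law of $(m(Z),Z)$, with conditional independence given the common coordinate. This gives a pair $(\tilde Y,\tilde Z)$ such that $\tilde Y\sim H$, $\tilde Z$ has the law of $Z$, and $\E[\tilde Y|\tilde Z]=m(\tilde Z)$. There is a Borel map $\Theta$ such that $(Y,\Theta(Y,L))$ has the law of $(\tilde Y,\tilde Z)$ whenever $L$ is uniform on $[0,1]$ and independent of $Y$.

\emph{Step 2: the lottery.} On a cell $C$ with conditional mean $y$, set
\[
\kappa(x):=\int_{x\wedge y}^{x\vee y}|u-y|\,dF(u).
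\]
The measures $(u-y)_+\,dF(u)$ and $(y-u)_+\,dF(u)$ on $C$ are atomless and have the same mass $k$. Under $\kappa$, each has Lebesgue measure on $[0,k]$ as its image. Conditional on $X\in C$, therefore, $\E[X|\kappa(X)]=y$ and $\kappa(X)$ has no atoms. On $\{X\in C\}$, obtain $L$ by applying to $\kappa(X)$ its conditional cdf. On $\{X\in\Sep_G\}$, draw $L$ uniformly and independently.

Since $Y$ identifies the cell, $L$ is uniform and independent of $Y$, and $\E[X|Y,L]=Y$. Put $X'=X$ and $Z'=\Theta(Y,L)$. Then $\E[X|Z']=\E[Y|Z']=m(Z')$, which proves the first claim.

In any replica, Lemma~\ref{Lemma: Cutoffs} shows that the events $\{X'\in\Sep_G\}$ and $\{m(Z')\in\Sep_G\}$ agree almost surely and that $X'=m(Z')$ on them. The law of $(X',Z')$ on this event is thus fixed by the law of $Z$. The remaining claims follow.
\end{proof}

\section{Paths that force randomization}\label{Sec: Forced}
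When a state is eventually revealed, no cell is left in which to hold a lottery. This alone does not make a path impossible to implement. A path fixes only the marginals, and the designer may choose among all martingales that have them. A lower bound must defeat every such choice.

\subsection{A discrete example}
\begin{example}\label{Ex: Dyadic}
Let $F$ be uniform on $[0,1]$ and consider dates $n=0,1,2,\dots$. The posterior mean $Y_0$ must equal $3/8$ or $5/8$ with equal probabilities. For $n\ge1$, $Y_n$ must be uniform on the midpoints of the dyadic intervals of length $2^{-n}$.

By \eqref{Eq: Gap}, $Y_n$ is the midpoint of the dyadic interval containing $X$. Given the information at date $n\ge1$, the next posterior mean has two possible values, placed symmetrically around $Y_n$. They must be equally likely. So the binary digits of $X$ after the first are independent of $(Y_0,Y_1)$. In every implementation, $\Prob(Y_0=3/8\,|\,X)$ therefore equals $3/4$ when $X<1/2$ and $1/4$ when $X>1/2$. \qed
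\end{example}

The example relies on atoms and on gaps in the supports. We next obtain a stronger conclusion with smooth positive densities.

\subsection{Smooth paths}\label{Subsec: Smooth}
Let $G$ be a non-degenerate distribution with finite variance, and let $J$ be the interior of the convex hull of its support. Our benchmark is the martingale of \citet{Bass1983}. Let $W$ be a standard Brownian motion and $\varphi_t$ the density of $W_t$. Choose a non-decreasing function $\Psi(1,\cdot)$ with $\Psi(1,W_1)\sim G$, and set
\[
\Psi(t,z):=\E[\Psi(1,z+W_{1-t})],\qquad N_t:=\Psi(t,W_t).
\]
For $0<t<1$, $\Psi$ is smooth and $\Psi(t,\cdot)$ is an increasing diffeomorphism from $\R$ onto $J$. Denote its inverse by $z(t,\cdot)$ and the density of $N_t$ by $\bar g_t$. A receiver who observes $W$ and has $N_t=x$ assigns to $W_1$ the density
\[
q(t,x):=\varphi_{1-t}(\,\cdot-z(t,x))\in L^1(\R).
\]
Her belief about $N_1$ is the image of this density under $\Psi(1,\cdot)$, which we call $Q_t(x)$. The norm $\|\cdot\|_{TV}$ below is the total variation norm, equal to $\|\cdot\|_1$ on densities.

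\begin{theorem}\label{Thm: Smooth}
Let $G$ be non-degenerate with finite variance, and let $\varepsilon>0$. There is a weakly continuous family $(G_t)_{t\in[0,1]}$, increasing in convex order from a point mass to $G$, with the following properties.
\begin{enumerate}
\item[(a)] For $0<t<1$, $G_t$ has a density $g_t$ on $J$, and $g$ is smooth and positive on $(0,1)\times J$. Moreover, $\|g_t-\bar g_t\|_1\le\varepsilon$ for these $t$, and $\|g_t-\bar g_t\|_p\to0$ as $t\uparrow1$ for every $p\in[1,\infty)$.
\item[(b)] Let $(M_t,\F_t)$ be any martingale with these marginals, and let $0<t<1$. Then $\Law(M_1|\F_t)\ll G$ almost surely, and
\[
\E\,\big\|\Law(M_1|\F_t)-Q_t(M_t)\big\|_{TV}\le\varepsilon.
\]
The conditional law of $M_t$ given $M_1$ almost surely has a Lebesgue density.
\item[(c)] There is a sequence $t_k\uparrow1$ such that the conclusions of (b) hold at each $t_k$ for every martingale indexed by $\{t_k\}\cup\{1\}$ that has the prescribed marginals at those dates.
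\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{App: Smooth}.
\end{proof}

Take $G=F$, so that $M_1=X$. Any finite number of the marginal constraints can be met deterministically, by composing the maps of \citet{NWZ2024}. By (c), a single increasing sequence of them cannot.

The proof modifies the benchmark on one time interval at a time. Let $\bar U(t,x):=\E[(x-N_t)_+]$, so that $\partial_{xx}\bar U=\bar g$.

\begin{proposition}\label{Prop: Block}
Let $0<a<b<1$, $\varepsilon>0$ and $p\in[1,\infty)$. There are a number $\delta>0$ and a function $U$ with $U-\bar U\in C_c^\infty((a,b)\times J)$ such that:
\begin{enumerate}
\item $\partial_tU>0$ and $\partial_{xx}U>0$ on $[a,b]\times J$, and $\|\partial_{xx}U(t,\cdot)-\bar g_t\|_r\le\varepsilon$ for $t\in[a,b]$ and $r\in[1,p]$.
\item Let $a=s_0<\dots<s_n=b$ have mesh at most $\delta$, and let $(M_{s_k},\F_{s_k})$ be a martingale in which $M_{s_k}$ has density $\partial_{xx}U(s_k,\cdot)$. Then, for every $j$,
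\[
\E\,\big\|\E[q(b,M_b)|\F_{s_j}]-q(s_j,M_{s_j})\big\|_1\le\varepsilon.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{App: Block}.
\end{proof}

To see the idea, suppose that a narrow trough, in which the density is almost zero, travels across the line. Nearly every posterior mean in its way has to move. Frequent passages thus impose a minimum rate of diffusion after almost every history. The marginals, on the other hand, fix the average rate of diffusion. We shape the trough so that the minimum almost equals the average, which leaves the designer almost no choice. The troughs are far apart relative to their width, so the densities change little in $L^p$.

\subsection{The role of the troughs}
The troughs in Theorem~\ref{Thm: Smooth} become deeper as $t\uparrow1$. The next result shows that a positive floor under the densities removes the obstruction, provided the path forces no early revelation. The densities need not be continuous in either variable.

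\begin{proposition}\label{Prop: Floor}
Let $\G$ be a target path with $G_1=F$. Suppose that:
\begin{enumerate}
\item $F(\Sep_{G_t})=0$ for every $t<1$;
\item for some $t_0<1$, the distributions $G_t$, $t\in[t_0,1]$, have uniformly integrable densities $g_t$;
\item $F$-almost every state lies in an open interval $O$ for which there is $c>0$ such that $g_t\ge c$ on $O$ for all $t\le1$ sufficiently close to $1$.
\end{enumerate}
Then $\G$ has a deterministic implementation.
\end{proposition}
\begin{proof}
See Appendix~\ref{App: Floor}.
\end{proof}

\section{Applications}\label{Sec: Applications}

\subsection{Information design in games}
Consider a static or dynamic game whose players observe only components of an information structure $Z$ and, possibly, past actions. Actions do not affect $Z$. Player $i$ receives $u_i(a)+v_i(a)X$, where $a$ is the profile of all actions and $u_i,v_i$ are bounded and measurable. Common-value auctions with risk-neutral bidders and bounded bids are of this form.

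\begin{corollary}
Let $F$ be atomless with finite first moment, and suppose that $\Law(X|Z)$ is almost surely not a point mass. Then $Z$ has a deterministic replica. In every game of the above form, the replica and the original have the same Bayes--Nash equilibria, with the same expected payoffs.
\end{corollary}
\begin{proof}
By Lemma~\ref{Lemma: Cutoffs}, $\Law(X|Z)$ is a point mass on $\{m(Z)\in\Sep_G\}$, an event of probability $F(\Sep_G)$. So $F(\Sep_G)=0$ and Theorem~\ref{Thm: Replica} applies. Under any strategy profile, the law of $(Z,a)$ depends only on the law of $Z$. Player $i$'s expected payoff is $\E[u_i(a)+v_i(a)m(Z)]$, which the replica preserves.
\end{proof}

One collection of partitions thus serves for all these games at once. Residual uncertainty about the state, however small, can replace all the noise in the players' signals.

\subsection{Gaussian learning}
Let $F=N(0,1)$. The benchmark is then Brownian motion, and $Q_t(x)=N(x,1-t)$. Proposition~\ref{Prop: Floor} and Theorem~\ref{Thm: Smooth} give the following contrast.

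\begin{corollary}
The path $G_t=N(0,t)$ has a deterministic implementation. For every $\varepsilon>0$ there is another path to $N(0,1)$, within $\varepsilon$ of it in total variation at every date, with $\Rand(\G)=1$. Its densities $g_t$, $t\in(0,1]$, are smooth and positive, and $t\mapsto g_t$ is continuous from $(0,1]$ to $L^p$ for every finite $p\ge1$.
\end{corollary}

The second path also has an implication for identification. An analyst who knows only the distribution of posterior means at each date can conclude that a receiver with mean $M_t$ holds approximately the belief $N(M_t,1-t)$. The expected error in total variation is at most $\varepsilon$, whichever signals generated the data.

\section{Conclusion}\label{Sec: Conclusion}
For a one-dimensional atomless prior with finite mean, the separating cutoffs of the terminal distribution govern the need for randomization over time. Outside them, the state can supply all the randomness that any number of receivers and dates require. On them, a path of marginals can force the designer to randomize, even when its interim densities are smooth. Our characterization is exact for the class of all paths with a given endpoint, and for each individual information structure. For an individual path with $F(\Sep_{G_1})>0$, a necessary and sufficient condition remains open.

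\appendix
\section{Omitted proofs}\label{App: Proofs}

\subsection{Proof of Proposition~\ref{Prop: Block}}\label{App: Block}

\paragraph{Step 1: the benchmark.}
Let $\sigma(t,x):=\partial_z\Psi(t,z(t,x))>0$, so that $\partial_xz=1/\sigma$ and $dN_t=\sigma(t,N_t)\,dW_t$. With $z=z(t,x)$, the forward equation \citep{Dupire1994} reads
\begin{equation}\label{Eq: Forward}
\partial_{xx}\bar U=\frac{\varphi_t(z)}{\sigma},\qquad
\partial_t\bar U=\tfrac12\sigma^2\,\partial_{xx}\bar U=\tfrac12\,\partial_z\Psi(t,z)\,\varphi_t(z).
\end{equation}
We have $\partial_z\Psi(t,z)=\int\varphi_{1-t}(y-z)\,\Psi(1,dy)$. Therefore
\[
\partial_t\bar U=\tfrac12\int\varphi_{t(1-t)}(z-ty)\,\varphi_1(y)\,\Psi(1,dy).
\]
The measure $\varphi_1(y)\Psi(1,dy)$ has mass $\E[W_1N_1]$, which is finite because $G$ has finite variance. Hence $\partial_t\bar U$ is bounded on $[a,b]\times J$. For each $t$, it also belongs to $C_0(J)$, the space of continuous functions that vanish at both ends of $J$.

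Call $u$ a \emph{test function} if it is smooth and Lipschitz on $J$ with $u''>0$. Given such a $u$, let $v(t,x):=\E[u(N_b)|N_t=x]$. Then $v$ is smooth on $[a,b)\times J$, and $v(t,\cdot)\ge u=v(b,\cdot)$ by Jensen's inequality. Both $v(t,\Psi(t,z))$ and $\Psi(t,z)$ solve the backward heat equation, so
\begin{equation}\label{Eq: Backward}
\partial_tv=-\tfrac12\sigma^2\,\partial_{xx}v .
\end{equation}
Differentiating $v(t,\Psi(t,z))$ in $z$ gives
\[
\partial_xv(t,\Psi(t,z))=\frac{\int u'(\Psi(b,y))\,\partial_z\Psi(b,y)\,\varphi_{b-t}(y-z)\,dy}{\int\partial_z\Psi(b,y)\,\varphi_{b-t}(y-z)\,dy}.
\]
The right side is the mean of $u'(\Psi(b,y))$ under a positive probability density in $y$. Its $z$-derivative is $(b-t)^{-1}$ times the covariance of this strictly increasing function with $y$. Thus, for $t<b$,
\begin{equation}\label{Eq: Convexity}
\partial_{xx}v>0,\qquad\partial_tv<0,\qquad\int_J\partial_{xx}v\,dx\le2\,\mathrm{Lip}(u).
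\end{equation}
In particular, $\partial_{xx}v\,\partial_t\bar U$ is integrable on $(a,b)\times J$.

\paragraph{Step 2: the shape of the trough.}
For small $d>0$, choose a smooth $\beta\ge0$ with compact support in $(0,1)$ as follows. It vanishes on $[0,d]$. It satisfies $0\le\beta'\le2-d$ on $[0,1-d]$, with $\beta'=2-d$ on $[2d,1-2d]$. It is non-increasing on $[1-d,1]$. Then $\bar\beta:=\int_0^1\beta<1$. Since $\beta(1-y)=0$ for $y\ge1-d$, bounded convergence gives
\[
\Gamma:=\tfrac12\int_0^1\beta'(y)\beta(1-y)\,dy\ \longrightarrow\ \tfrac12\int_0^12\cdot2(1-y)\,dy=1\qquad(d\to0).
\]

For $R\ge1$, let $\theta$ be a smooth $R$-periodic function with $\theta'=\bar\beta/R-\beta$ on $[0,R]$, and let $\psi(y):=\theta(1-y)$. Then
\begin{equation}\label{Eq: Profile}
R\theta'\le\bar\beta,\qquad R\psi'\ge-\bar\beta,\qquad\theta''\ge d-2,\qquad\psi''\ge d-2.
\end{equation}
The functions $\theta'$ and $\psi''$ have mean zero, and $\int_0^R\psi''\theta'=\int_0^1\beta'(1-y)\beta(y)\,dy=2\Gamma$. Hence, for every number $\zeta$,
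\begin{equation}\label{Eq: Average}
\frac1R\int_0^R\big(1+\tfrac12\zeta\psi''\big)\big(1-\zeta R\theta'\big)\,dy=1-\Gamma\zeta^2 .
\end{equation}
The right side does not depend on $R$.

\paragraph{Step 3: perturbing the marginals and the test functions.}
Fix finitely many test functions and a number $\eta>0$. By Step~1, we can choose $d$ and a cutoff $\zeta\in C_c^\infty((a,b)\times J)$ with $0\le\zeta\le1$ such that, for each of the test functions,
\begin{equation}\label{Eq: Small}
\int_a^b\!\!\int_J\partial_{xx}v\;\partial_t\bar U\;(1-\Gamma\zeta^2)\,dx\,dt<\eta/3 .
\end{equation}
For $h>0$, define
\[
\xi:=\frac{z(t,x)}h-\frac{Rt}{h^2},\qquad
U:=\bar U+h^2\zeta\,\theta(\xi)\,\partial_t\bar U,\qquad
\tilde v:=v-h^2\zeta\,\psi(\xi)\,\partial_tv .
\]
Using \eqref{Eq: Forward}, \eqref{Eq: Backward} and $\partial_x\xi=1/(h\sigma)$, we obtain
\begin{align*}
\partial_tU&=\big(1-\zeta R\theta'(\xi)\big)\,\partial_t\bar U+O(h),&
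\partial_{xx}U&=\big(1+\tfrac12\zeta\theta''(\xi)\big)\,\partial_{xx}\bar U+O(h),\\
\partial_t\tilde v&=\big(1+\zeta R\psi'(\xi)\big)\,\partial_tv+O(h),&
\partial_{xx}\tilde v&=\big(1+\tfrac12\zeta\psi''(\xi)\big)\,\partial_{xx}v+O(h).
\end{align*}
For fixed $d$, $\zeta$ and $R$, the error terms are uniform and vanish outside the compact support of $\zeta$. By \eqref{Eq: Profile}, the four factors in parentheses are bounded below by a positive constant. So for small $h$, $\partial_tU$ and $\partial_{xx}U$ are positive, and $\tilde v$ is convex in $x$ and non-increasing in $t\in[a,b]$. Since $U-\bar U$ has compact support, each $U(t,\cdot)$ is the integrated cdf of a distribution on $J$ with the mean of $G$.

For each $t$, the set of $x$ where $\zeta\theta''(\xi)\ne0$ has length at most $C(1/R+h)$. Indeed, in the coordinate $z$ it lies in a fixed bounded set and is covered by intervals of length $h$ that repeat with period $Rh$. The constant $C$ and the bound $\sup|\theta''|=\sup|\beta'|$ do not depend on $R$ or $h$. Choosing first $R$ large and then $h$ small therefore gives the norm bound in part~1 for $r=1$ and $r=p$. H\"older's inequality gives it for all $r$ in between.

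Keep this $R$. As $h\to0$, periodic averaging in the coordinate $z$ and \eqref{Eq: Average} show that
\[
S:=\int_a^b\!\!\int_J\partial_{xx}\tilde v\;\partial_tU\,dx\,dt
\]
converges to the left side of \eqref{Eq: Small}. Fix $h$ so small that, in addition, $S<\eta/3$ and $\sup|\tilde v-v|<\eta/3$ for each test function.

\paragraph{Step 4: an estimate for every martingale.}
Let $(M_{s_k},\F_{s_k})$ be a martingale with the marginals in part~2. Define
\begin{align*}
A_k&:=\E[\tilde v(s_k,M_{s_{k+1}})|\F_{s_k}]-\tilde v(s_k,M_{s_k}),\\
B_k&:=\tilde v(s_k,M_{s_{k+1}})-\tilde v(s_{k+1},M_{s_{k+1}}).
\end{align*}
Convexity gives $A_k\ge0$, and monotonicity gives $B_k\ge0$. By telescoping,
\[
\E[u(M_b)|\F_{s_j}]-\tilde v(s_j,M_{s_j})=\sum_{k\ge j}\E[A_k-B_k|\F_{s_j}].
\]
Nothing was perturbed at dates $a$ and $b$. For $j=0$, the left side thus has mean $\E[u(N_b)]-\E[v(a,N_a)]=0$, and so $\sum_k\E B_k=\sum_k\E A_k$. It follows that
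\[
\E\,\big|\E[u(M_b)|\F_{s_j}]-v(s_j,M_{s_j})\big|\le2\sum_k\E A_k+\eta/3\qquad\text{for all }j.
\]
The sum on the right depends only on the marginals. Integrating by parts twice,
\[
\sum_k\E A_k=\sum_k\int_{s_k}^{s_{k+1}}\!\!\int_J\partial_{xx}\tilde v(s_k,x)\;\partial_tU(t,x)\,dx\,dt .
\]
The function $\partial_{xx}\tilde v$ is continuous and non-negative on $[a,b)\times J$. Its integral over $J$ equals that of $\partial_{xx}v$, which is bounded by \eqref{Eq: Convexity}. Also, $\partial_tU$ is bounded and $\partial_tU(t,\cdot)\in C_0(J)$. By dominated convergence, the sum tends to $S$ as the mesh tends to zero. Hence there is $\delta>0$ such that, when the mesh is at most $\delta$, each of our test functions satisfies
\begin{equation}\label{Eq: Test}
\E\,\big|\E[u(M_b)|\F_{s_j}]-v(s_j,M_{s_j})\big|\le\eta\qquad\text{for all }j.
\end{equation}

\paragraph{Step 5: choice of the test functions.}
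Choose $K$ with $\int_{|y|>K}\varphi_1\le\varepsilon/4$, and let $\eta:=\varepsilon/(32K)$. The functions $x\mapsto q(b,x)(y)$, $|y|\le K$, form a compact subset of $C_0(J)$. So there are finitely many functions in $C_c^\infty(J)$ that approximate all of them uniformly within $\eta$. Each is a difference of two test functions, as one sees by adding and subtracting a large multiple of $\sqrt{1+x^2}$. Apply Steps~3 and~4 to this $\eta$ and these test functions.

Write $\rho:=\E[q(b,M_b)|\F_{s_j}]$ and $\hat\rho:=q(s_j,M_{s_j})$. Since $q(t,x)=\E[q(b,N_b)|N_t=x]$, \eqref{Eq: Test} gives $\E|\rho(y)-\hat\rho(y)|\le4\eta$ for $|y|\le K$. Both $\rho$ and $\hat\rho$ are probability densities, and $\E\rho=\varphi_1$. Therefore
\[
\E\|\rho-\hat\rho\|_1=2\,\E\!\int(\rho-\hat\rho)_+\le2\,(8K\eta+\varepsilon/4)=\varepsilon .
\]
This proves part~2. \qed

\subsection{Proof of Theorem~\ref{Thm: Smooth}}\label{App: Smooth}
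Take dates $(a_n)_{n\in\mathbb Z}$ that increase strictly from $0$ to $1$. On $[a_n,a_{n+1}]$, apply Proposition~\ref{Prop: Block} with tolerance $\varepsilon_n:=2^{-|n|}\varepsilon/3$ and exponent $|n|+1$, and let $\delta_n$ be the resulting mesh bound. The perturbations vanish near each $a_n$, so they combine into a smooth function $U$ on $(0,1)\times J$. Let $g_t:=\partial_{xx}U(t,\cdot)$, let $G_0$ be the point mass at the mean of $G$, and let $G_1:=G$. This family increases in convex order. It is weakly continuous at $0$ and $1$ because it is monotone and agrees with the benchmark at every $a_n$. Part~(a) follows from part~1 of Proposition~\ref{Prop: Block}.

For (b), let $t\in[a_i,a_{i+1})$. For $n>i$, define the random probability density
\[
\rho_n:=\E[q(a_n,M_{a_n})|\F_t].
\]
Apply part~2 of Proposition~\ref{Prop: Block} on each interval, using on the first a partition that contains $t$. Since conditioning contracts the expected norm,
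\[
\E\|\rho_{i+1}-q(t,M_t)\|_1\le\varepsilon_i,\qquad\E\|\rho_{n+1}-\rho_n\|_1\le\varepsilon_n\quad(n>i).
\]
As $\sum_n\varepsilon_n=\varepsilon$, the densities $\rho_n$ converge in expected norm to an $\F_t$-measurable probability density $\rho$ with $\E\|\rho-q(t,M_t)\|_1\le\varepsilon$.

Let $k$ be bounded and Lipschitz, and put $k_n(x):=\E[k(N_1)|N_{a_n}=x]$. Then
\[
\int k(\Psi(1,y))\,\rho_n(y)\,dy=\E[k_n(M_{a_n})|\F_t].
\]
Because $M_{a_n}$ and $N_{a_n}$ have the same law,
\[
\E|k_n(M_{a_n})-k(M_{a_n})|\le\mathrm{Lip}(k)\,\E|N_1-N_{a_n}|\to0 .
\]
Also $\E[(M_1-M_{a_n})^2]=\E[(N_1-N_{a_n})^2]\to0$, since both sides are the same difference of second moments. In the limit,
\[
\E[k(M_1)|\F_t]=\int k(\Psi(1,y))\,\rho(y)\,dy .
\]
Letting $k$ range over a countable determining class shows that $\Law(M_1|\F_t)$ is the image of $\rho(y)\,dy$ under $\Psi(1,\cdot)$. The distribution $G$ is the image of $\varphi_1(y)\,dy$, so $\Law(M_1|\F_t)\ll G$. Taking images does not increase total variation, which gives the stated bound.

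Likewise, $\Law(M_1|M_t)$ is the image of the density $\E[\rho|M_t]$. The law of $(M_t,M_1)$ is thus absolutely continuous with respect to $G_t\otimes G$. Hence $\Law(M_t|M_1)\ll G_t$ almost surely, and $G_t$ has a density.

For (c), list in increasing order the points of one partition of mesh at most $\delta_n$ of each $[a_n,a_{n+1}]$, $n\ge0$. When $t$ is one of these dates, the argument above uses only these dates and date~$1$. \qed

\subsection{Proof of Theorem~\ref{Thm: Main}}\label{App: Main}
Let $\G$ end at $G$, and take any implementation. Its martingale $M$ is continuous in $L^1$. Indeed, the one-sided limits at a date $t$ have law $G_t$ by weak continuity, and a martingale increment between equal laws vanishes by the strict Jensen inequality. Apply Theorem~\ref{Thm: Replica} to $Z=(M_t)_{t\in\mathbb Q\cap[0,1]}$, for which $m(Z)=M_1$. In the replica, $Z'$ is a martingale with the prescribed marginals and $\E[X'|Z']=M_1'$. Extend it to all dates by $L^1$ limits. Its natural filtration is an implementation that is deterministic on $\R\setminus\Sep_G$. Hence $\Rand(\G)\le F(\Sep_G)$.

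To attain the bound, choose an increasing sequence $(c_j)_{j\in\mathbb Z}$, unbounded in both directions, that contains no atom of $G$. Write $G=\sum_jp_jG^j$, where $G^j$ is $G$ conditioned on $(c_j,c_{j+1})$ and terms with $p_j=0$ are dropped. If $G^j$ is non-degenerate, let $(G^j_t)$ be a path given by Theorem~\ref{Thm: Smooth}. Otherwise, let $G^j_t=G^j$. Then $G_t:=\sum_jp_jG_t^j$ defines a target path with $I_{G_t}(c_j)=I_G(c_j)$ for all $t$ and $j$.

Consider any implementation of this path. By \eqref{Eq: Gap}, applied to $(M_t,M_1)$, these two variables lie almost surely in the same interval $(c_j,c_{j+1})$. Conditional on $M_0\in(c_j,c_{j+1})$, the process is therefore a martingale with marginals $G_t^j$. If $G^j$ is non-degenerate, Theorem~\ref{Thm: Smooth}(b) shows that $M_{1/2}=T(M_1)$ has conditional probability zero for every Borel map $T$.

On $\{X\in\Sep_G\}$ we have $M_1=X$ by Lemma~\ref{Lemma: Cutoffs}. Since $F$ is atomless, the degenerate pieces meet this event with probability zero. Hence
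\[
\Prob\big(X\in\Sep_G,\ M_{1/2}=T(X)\big)=0\qquad\text{for every Borel map }T.
\]
If the implementation is deterministic on $B$, it follows that $F(B\cap\Sep_G)=0$. So $\Rand(\G)\ge F(\Sep_G)$ for this path. \qed

\subsection{Proof of Proposition~\ref{Prop: Floor}}\label{App: Floor}
Write $U(t,x):=I_{G_t}(x)$. Let $\mathcal M$ be the set of laws of martingales indexed by $\mathbb Q\cap[0,1]$ with marginals $G_t$, endowed with weak convergence. It is non-empty and convex. By tightness and uniform integrability, it is compact and metrizable. As in Appendix~\ref{App: Main}, each of these martingales is continuous in $L^1$. Consequently, elements of $\mathcal M$ that agree with a given $P$ up to dates tending to $1$ converge to $P$, since $P$ is their only possible limit point.

Fix a rational $s<1$ and a point $r$ that is not an atom of $G_s$. Let $A:=\{M_s\le r\}$ and $p_P(x):=P(A|M_1=x)$. The map $P\mapsto p_P$ is continuous into the weak topology of $L^2(F)$, so $P\mapsto\|p_P\|_{L^2(F)}$ is lower semicontinuous. By Baire's theorem, the norm is continuous at all points of a residual set. At those points, $P\mapsto p_P$ is continuous in $L^2(F)$, and hence in $L^1(F)$.

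We claim that $p_P\in\{0,1\}$ holds $F$-almost everywhere at each such point. This suffices. Intersect the residual sets over all rational $s<1$ and, for each $s$, a countable dense set of admissible $r$. Under any law in the intersection, every $M_s$ is a function of $M_1$. Setting $X:=M_1$ and extending to all dates gives a deterministic implementation.

Suppose that the claim fails at a continuity point $P$. Choose a bounded interval $O$ and a constant $c$ as in condition~3, with $F(O\cap\{0<p_P<1\})>0$. All dates below exceed $s$ and are close enough to $1$ for conditions~2 and~3 to apply.

\paragraph{Step 1: $A$ and its complement overlap near the end.}
Let $\pi_t(x):=P(A|M_t=x)$. Along some rational dates $t_n\uparrow1$, $\pi_{t_n}$ converges weak* in $L^\infty(O)$ to a function $\pi$. The measures $\pi_{t_n}g_{t_n}\,dx$ converge weakly to $p_Pg_1\,dx$. By uniform integrability, their densities converge weakly in $L^1(O)$. On $\{\pi=0\}$ we have $\pi_{t_n}\to0$ in measure, so uniform integrability gives $p_P=0$ almost everywhere there. Likewise, $p_P=1$ on $\{\pi=1\}$. Therefore $\gamma:=\int_O\pi(1-\pi)\,dx>0$. Taking two successive limits, we find members $\tau<a$ of the sequence, arbitrarily close to $1$, with
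\[
\int_O\pi_\tau(1-\pi_a)\,dx>\gamma/2 .
\]

\paragraph{Step 2: freezing mass.}
For $e\in\{\tau,a\}$, define $P^e\in\mathcal M$ as follows. Follow $P$ until date $e$. From a point $x\in O$, stay at $x$ forever with probability $c/g_e(x)$. The remaining mass must have the marginals $G_t-c\1_O\,dx$, $t\ge e$, which increase in convex order. Continue it from its current value by a martingale given by Kellerer's theorem.

Put $\alpha:=\min\{1/2,c\gamma/80\}$ and
\[
P':=\tfrac{1-\alpha}2\,(P^\tau+P^a)+\alpha P .
\]
Give each trajectory a sign at date $s$. In the first two components, the sign is $+$ exactly on $A$. In the third, it is decided by an independent fair coin. For $t\in[a,1]$, let $\mu_t^\pm$ be the law of $M_t$ restricted to each sign. These two measures sum to $G_t$, and each family $\mu_t^\pm-\frac\alpha2G_t$ increases in convex order. The frozen mass gives
\begin{equation}\label{Eq: Slack}
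\mu_t^\pm\ge\tfrac\alpha2G_t+\ell\,dx,\qquad\ell:=\tfrac c4\,\pi_\tau(1-\pi_a)\1_O,\qquad\int\ell\,dx>c\gamma/8 .
\end{equation}

\paragraph{Step 3: sorting the frozen mass.}
By conditions~1 and~3, $O\cap\Sep_{G_a}$ has Lebesgue measure zero. Choose a compact set $K\subseteq O\setminus\Sep_{G_a}$ with $\int_K\ell\ge c\gamma/10$. Choose $\Lambda\in C_c^\infty(O\times\R)$, with values in $[0,1]$, that is $0$ on the graph of $U(a,\cdot)$ and $1$ on the graph of $U(1,\cdot)$ over $K$. Set $\chi(t,x):=\Lambda(x,U(t,x))$. Since $0\le\partial_xU\le1$ and $g_t\ge c$ on $O$, there is a constant $C$ such that, for $a\le t\le t'\le1$,
\[
|\partial_x\chi|+|\partial_{xx}\chi|\le Cg_t,\qquad|\chi(t',x)-\chi(t,x)|\le C\,\big(U(t',x)-U(t,x)\big).
\]
Let $w_n''=\ell\sin(nx)$, with $w_n=w_n'=0$ at the left end of $O$. Then $w_n$ and $w_n'$ tend to zero uniformly on $O$. Hence, uniformly in $t$ and $x$,
\[
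\partial_{xx}(\chi w_n)=\chi\,\ell\sin(nx)+o(1)\,g_t .
\]
Add $\pm\chi w_n$ to the integrated cdfs of $\mu_t^\pm$. For large $n$, the new measures are non-negative by \eqref{Eq: Slack}. They still increase in convex order, because masses and means are unchanged and $C|w_n|\le\alpha/2$ on $O$. They sum to $G_t$ and equal $\mu_a^\pm$ at date $a$.

Define $P''\in\mathcal M$ by following $P'$ until date $a$ and then continuing each sign by a martingale with its new marginals. The terminal measures of the sign $+$ under $P'$ and $P''$ differ in total variation by at least $\int_K\ell\,|\sin(nx)|\,dx-o(1)$. The mean of $|\sin|$ exceeds $1/2$, so this is at least $c\gamma/20$ for large $n$. Under either law, the sign disagrees with $A$ with probability at most $\alpha$. Thus
\[
\|p_{P'}-p_{P''}\|_{L^1(F)}\ge c\gamma/20-2\alpha\ge c\gamma/40 .
\]
Both $P'$ and $P''$ agree with $P$ until $\tau$, which can be arbitrarily close to $1$. This contradicts continuity at $P$. \qed

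\end{document}
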